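# A Note on the Q-linear Convergence of the Conjugate Gradient Method in Weighted Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the conjugate gradient method for strictly convex quadratic functions, in exact arithmetic. The error is measured in a norm that weights the energies of its eigencomponents monotonically, for example the norm given by any real power $H^p$ of the Hessian. In such a norm, every nonterminating step is isometric to a steepest descent step for a problem in two variables with no larger condition number. This gives the exact worst-case factor of each iteration. In particular, the convergence is Q-linear for all $p\le 1$, and Yuan's 2-norm constant for steepest descent bounds every conjugate gradient step.

**Keywords:** conjugate gradient, steepest descent, Q-linear convergence, weighted norm.

## 1 Introduction

Let

$$f(x)=c^Tx+\tfrac12x^THx,\qquad x\in\mathbb R^n, \tag{1.1}$$

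where $H$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $q_1,\dots,q_n$. We assume throughout that $\kappa=\lambda_1/\lambda_n>1$ and that the arithmetic is exact. Let $d$ be the number of distinct eigenvalues and $x^*$ the minimizer of $f$. Write $e_k=x_k-x^*$ and $g_k=He_k$. The conjugate gradient (CG) method of Hestenes and Stiefel (1952) takes as $x_{k+1}$ the minimizer of $f$ on $x_1+\mathcal K_k$, where

$$\mathcal K_k=\mathrm{Span}\{g_1,Hg_1,\dots,H^{k-1}g_1\}. \tag{1.2}$$

Its first step is a steepest descent step with exact line search.

For steepest descent, the best one-step factor is known in three of the norms $\|e\|_{H^p}=\sqrt{e^TH^pe}$. For $p=1$ it is the Kantorovich constant $(\kappa-1)/(\kappa+1)$ (see Luenberger, 1984). For $p=2$, the gradient norm, it is $(\kappa-1)/(2\sqrt\kappa)$ (see Nocedal, Sartenaer and Zhu, 2002). For $p=0$, Yuan (2010) reduced the problem to two dimensions and obtained

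$$\frac{\|e_2\|_2^2}{\|e_1\|_2^2}\le\max_{t>0}\frac{(\kappa-1)^2\,t\,(t+\kappa^2)}{(\kappa+t)^2(\kappa^2t+1)}<\left(\frac{\kappa-1}{\kappa+1/\sqrt{2\kappa}}\right)^2, \tag{1.3}$$

where the first inequality is sharp.

The Kantorovich bound passes to every CG step, because a CG step lowers $f$ at least as much as a steepest descent step from the same point. This argument gives no information about a norm that the method does not minimize. We therefore ask whether Yuan's constant also bounds the later CG steps, and whether the 2-norm plays any special role.

The closest earlier result is the identity of Hestenes and Stiefel (1952, Section 6),

$$\|e_k\|_2^2-\|e_{k+1}\|_2^2=\frac{\|x_{k+1}-x_k\|_2^2}{\|x_{k+1}-x_k\|_H^2}\left(\|e_k\|_H^2+\|e_{k+1}\|_H^2\right). \tag{1.4}$$

It shows that $\|e_k\|_2$ decreases, and it implies the one-step factor $\sqrt{(\kappa-1)/(\kappa+1)}$, which is larger than Yuan's. Steihaug (1983) proved that the distance from $x_1$ increases along the CG path. Fong and Saunders (2012) proved that the MINRES error decreases in the 2-norm and the $H$-norm, and Liu and Roosta (2022) gave further monotonicity properties of MINRES. Karimi and Vavasis (2017) found a potential that decreases at an accelerated rate under CG, but it involves an auxiliary point and is not a norm of $e_k$. The classical sharp bounds for CG concern the $H$-norm relative to the initial error; see Greenbaum (1979) and Carson, Liesen and Strakoš (2024).

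We treat a whole class of norms at once. For weights $h_i\ge0$, define

$$\|e\|_h^2=\sum_{i=1}^nh_i\,\lambda_i\,(q_i^Te)^2 . \tag{1.5}$$

We call $h$ *low-pass* if $h_1\le\dots\le h_n$, *high-pass* if $h_1\ge\dots\ge h_n$, and *monotone* in either case. The $H^p$-norm corresponds to $h_i=\lambda_i^{p-1}$. For $\beta>1$ and $\eta>0$, put

$$\phi(\beta,\eta,t)=\frac{(\beta-1)^2\,t\,(t+\eta\beta)}{(\beta+t)^2(\eta\beta t+1)},\qquad Q(\beta,\eta)=\max_{t>0}\sqrt{\phi(\beta,\eta,t)} . \tag{1.6}$$

Our main result is that, for every positive monotone $h$ and every $k$ with $1\le k\le d-1$,

$$\sup_{x_1:\ e_k\ne0}\ \frac{\|e_{k+1}\|_h}{\|e_k\|_h}=Q(\kappa,h_n/h_1). \tag{1.7}$$

(For $k\ge d$ we have $e_{k+1}=0$.) Thus the worst case does not depend on the iteration number, the interior eigenvalues or the interior weights. We also show that every CG step contracts the energy of the error below any spectral cutoff, and we determine all quadratic seminorms of the error that never increase along the CG path.

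Section 2 derives an identity for two consecutive errors. Section 3 uses it to reduce a CG step to a steepest descent step in two variables, and Section 4 analyses that step. The main theorems are in Section 5. Section 6 shows that the monotonicity of $h$ cannot simply be dropped.

## 2 Reformulation

In the basis $q_1,\dots,q_n$ we have $H=\mathrm{Diag}[\lambda_1,\dots,\lambda_n]$. Fix $k$ with $e_{k+1}\ne0$. We use the standard facts that $g_1,\dots,g_j$ is an orthogonal basis of $\mathcal K_j$ for $j\le k$, and that $g_{k+1}\perp\mathcal K_k$.

The vector $s=e_k-e_{k+1}$ is nonzero and lies in $\mathcal K_k$, so $s^THe_{k+1}=0$. After scaling $e_1$, we may assume $\|e_{k+1}\|_H=1$. Define

$$\tau=\|s\|_H,\qquad u=H^{1/2}e_{k+1},\qquad v=H^{1/2}s/\tau . \tag{2.1}$$

Then $u$ and $v$ are orthonormal, and $H^{1/2}e_k=u+\tau v$. The numbers $w_{ij}=u_iv_j-u_jv_i$ satisfy

$$\sum_{j=1}^nw_{ij}^2=u_i^2+v_i^2 . \tag{2.2}$$

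On the plane spanned by $e_k$ and $e_{k+1}$, the seminorm (1.5) is determined by the matrix

$$G(h)=\sum_{i=1}^nh_i\begin{bmatrix}u_i^2&u_iv_i\\u_iv_i&v_i^2\end{bmatrix}. \tag{2.3}$$

If all weights equal one, then $G(h)=I$. Hence the eigenvalues of $G(h)$ always lie between $\min_i h_i$ and $\max_i h_i$. For a symmetric $2\times2$ matrix $G$, let

$$\ell(G)=G_{11}-G_{22}+2\tau G_{12}. \tag{2.4}$$

This functional is linear, and $\ell(I)=0$.

**Lemma 2.1.** *We have $w_{ij}=0$ whenever $\lambda_i=\lambda_j$. For every $h$,*

$$\ell(G(h))=\sum_{i<j,\ \lambda_i>\lambda_j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\,(h_j-h_i)\,w_{ij}^2 . \tag{2.5}$$

*Proof.* Let $X$ be the orthogonal projector onto $\mathcal K_k$. The matrix $(I-X)HX$ vanishes on $\mathcal K_k^\perp$ and on $\mathcal K_{k-1}$, where $\mathcal K_0=\{0\}$. These two subspaces span $g_k^\perp$, so $(I-X)HX=zg_k^T$ for some vector $z$. Apply this equation to $s$. Since $Hs=g_k-g_{k+1}$ and $g_k^Ts=\tau^2$, we find $z=-g_{k+1}/\tau^2$. Subtracting the equation from its transpose gives

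$$\tau^2(XH-HX)=S,\qquad S=g_{k+1}g_k^T-g_kg_{k+1}^T . \tag{2.6}$$

In terms of entries,

$$\tau^2(\lambda_j-\lambda_i)X_{ij}=S_{ij}=\tau\sqrt{\lambda_i\lambda_j}\,w_{ij}, \tag{2.7}$$

which proves the first assertion.

From $Xg_k=g_k$ and $Xg_{k+1}=0$ we get $SX=g_{k+1}g_k^T$. The $i$-th diagonal entry of this equation is $\sum_jS_{ij}X_{ij}=\lambda_iu_i(u_i+\tau v_i)$. By (2.7),

$$u_i^2+\tau u_iv_i=\sum_{j:\ \lambda_j\ne\lambda_i}\frac{\lambda_j}{\lambda_j-\lambda_i}\,w_{ij}^2 . \tag{2.8}$$

Doubling (2.8) and subtracting (2.2), we obtain

$$u_i^2-v_i^2+2\tau u_iv_i=\sum_{j:\ \lambda_j\ne\lambda_i}\frac{\lambda_j+\lambda_i}{\lambda_j-\lambda_i}\,w_{ij}^2 . \tag{2.9}$$

The summand is antisymmetric in $i$ and $j$. Multiplying by $h_i$ and summing over $i$ gives (2.5). □

Equation (2.6) is the commutator form of the Christoffel–Darboux formula (see Simon, 2008). The passage to an antisymmetric sum is in the spirit of the trace identities of Harrell and Stubbe (1997). For $h_i=1/\lambda_i$, identity (2.5) is equivalent to (1.4). For $h_i=\lambda_i$, it says that $g_k^Tg_{k+1}=0$. We shall use the fact that its terms all have the same sign when $h$ is monotone.

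## 3 Reduction to Two Dimensions

For a symmetric $2\times2$ matrix $G$, let $\mathrm{gap}(G)$ be the larger eigenvalue minus the smaller one. This function is subadditive and positively homogeneous, and it does not change when a multiple of $I$ is added to $G$.

**Lemma 3.1.** *If $h$ is low-pass, then*

$$\ell(G(h))\ge\frac{\kappa+1}{\kappa-1}\,\mathrm{gap}(G(h)). \tag{3.1}$$

*Proof.* For $1\le m<n$, let $G_m$ be the matrix (2.3) with weights $0$ for $i\le m$ and $1$ for $i>m$. Its eigenvalues satisfy $0\le a\le b\le1$. By (2.2) and Lagrange's identity,

$$\sum_{j>m}\sum_{i=1}^nw_{ij}^2=\operatorname{tr}G_m=a+b,\qquad \sum_{j>m}\sum_{i>m}w_{ij}^2=2\det G_m=2ab .$$

Therefore

$$\sum_{i\le m<j}w_{ij}^2=(b-a)+2a(1-b)\ge\mathrm{gap}(G_m). \tag{3.2}$$

Now $G(h)=h_1I+\sum_m(h_{m+1}-h_m)G_m$, and the coefficients are nonnegative. Hence

$$\mathrm{gap}(G(h))\le\sum_{m=1}^{n-1}(h_{m+1}-h_m)\sum_{i\le m<j}w_{ij}^2=\sum_{i<j}(h_j-h_i)\,w_{ij}^2 . \tag{3.3}$$

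Pairs with $\lambda_i=\lambda_j$ contribute nothing to the last sum. For every other pair, $(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)\ge(\kappa+1)/(\kappa-1)$. Thus (2.5) and (3.3) give (3.1). □

**Lemma 3.2.** *Let $h$ be monotone and $e_{k+1}\ne0$. Then there exist*

- *a matrix $\hat H=\mathrm{Diag}[\beta,1]$ with $1<\beta\le\kappa$,*
- *weights $\hat h=(\hat h_1,\hat h_2)$ such that the sequence $h_1,\hat h_1,\hat h_2,h_n$ is monotone, and*
- *a steepest descent step $y\mapsto y^+\ne0$, with exact line search, for the function $\frac12y^T\hat Hy$,*

*such that, for all real $a$ and $b$,*

$$\|ae_k+be_{k+1}\|_H=\|ay+by^+\|_{\hat H},\qquad \|ae_k+be_{k+1}\|_h=\|ay+by^+\|_{\hat h}. \tag{3.4}$$

*Here $\|y\|_{\hat h}^2=\hat h_1\beta y_1^2+\hat h_2y_2^2$, in accordance with (1.5).*

*Proof.* We first find weights $\hat h$ as in the statement and a unit vector $\xi\in\mathbb R^2$ such that

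$$G(h)=\hat h_1I+(\hat h_2-\hat h_1)\,\xi\xi^T,\qquad \gamma:=\ell(\xi\xi^T)\ge\frac{\kappa+1}{\kappa-1}. \tag{3.5}$$

Suppose that $h$ is low-pass. Let $\hat h_1\le\hat h_2$ be the eigenvalues of $G(h)$, which lie in $[h_1,h_n]$. If they differ, take for $\xi$ a unit eigenvector belonging to $\hat h_2$. Then (3.1) gives (3.5).

If they coincide, any unit vector satisfying the inequality in (3.5) will do. To obtain one, consider the low-pass weights $1/\lambda_i$. Some $w_{ij}$ is nonzero, so (2.5) is positive for these weights. Their matrix (2.3) is therefore not a multiple of $I$, and the previous case supplies $\xi$.

If $h$ is high-pass, apply (3.5) to the low-pass weights $h_1-h_i$ and subtract the resulting matrix from $h_1I$. This proves (3.5) in all cases.

Since $\gamma=\xi_1^2-\xi_2^2+2\tau\xi_1\xi_2>1$, we have $\xi_1\xi_2>0$. Define

$$\beta=\frac{\gamma+1}{\gamma-1},\qquad \hat u=\begin{pmatrix}-\xi_2\\ \xi_1\end{pmatrix},\qquad \hat v=\begin{pmatrix}\xi_1\\ \xi_2\end{pmatrix}, \tag{3.6}$$

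$$y=\hat H^{-1/2}(\hat u+\tau\hat v),\qquad y^+=\hat H^{-1/2}\hat u . \tag{3.7}$$

By (3.5), $1<\beta\le\kappa$. The vectors $\hat u,\hat v$ are orthonormal, and the matrix (2.3) formed from $\hat u,\hat v,\hat h$ is $\hat h_1(I-\xi\xi^T)+\hat h_2\xi\xi^T=G(h)$. This proves (3.4).

Finally, the definition of $\gamma$ gives

$$\hat u+\tau\hat v=\left(\frac{\gamma-1}{2\xi_2},\ \frac{\gamma+1}{2\xi_1}\right)^T,\qquad\text{so}\qquad \hat H(\hat u+\tau\hat v)=\frac{\gamma+1}{2\xi_1\xi_2}\,\hat v . \tag{3.8}$$

Hence $y-y^+=\tau\hat H^{-1/2}\hat v$ is a positive multiple of the gradient $\hat Hy$. The line search is exact because $(y-y^+)^T\hat Hy^+=\tau\hat v^T\hat u=0$. □

## 4 Two Dimensional Case

Consider any exact steepest descent step $y^+=(I-\alpha\hat H)y\ne0$, where $\hat H=\mathrm{Diag}[\beta,1]$ and $\beta>1$. Both components of $y$ are nonzero, and $1/\beta<\alpha<1$. We use the parameter $t=(\alpha\beta-1)/(1-\alpha)$ of Yuan (2010). With

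$$\sigma=1-\alpha=\frac{\beta-1}{\beta+t}\in(0,1), \tag{4.1}$$

we have

$$y_1^+=-t\sigma y_1,\qquad y_2^+=\sigma y_2,\qquad y_2^2=\beta^2t\,y_1^2 . \tag{4.2}$$

The last equation expresses the orthogonality of consecutive gradients, and it shows that every $t>0$ occurs. For positive weights, (4.2) gives

$$\frac{\|y^+\|_{\hat h}^2}{\|y\|_{\hat h}^2}=\sigma^2\,\frac{\hat h_1t^2+\hat h_2\beta t}{\hat h_1+\hat h_2\beta t}=\phi(\beta,\hat h_2/\hat h_1,t). \tag{4.3}$$

The function $\phi$ tends to zero as $t\to0$ and as $t\to\infty$, so the maximum in (1.6) exists.

**Lemma 4.1.** *Let $\eta>0$.*

*(i) If $1<\beta\le\kappa$ and $\hat\eta$ lies between $1$ and $\eta$, then $Q(\beta,\hat\eta)\le Q(\kappa,\eta)$.*

*(ii) If $\eta\ge1/2$, then $Q(\kappa,\eta)<1-1/\kappa$.*

*(iii) The number $1-Q(\kappa,\eta)$ has the sign of $\sqrt2\,(1+\sqrt{\eta\kappa})-\sqrt\kappa-\sqrt\eta$.*

*Proof.* For fixed $\beta$ and $t$, the function $\phi$ is linear fractional in its second argument, and hence monotone in it. Thus $\phi(\beta,\hat\eta,t)\le\max\{\phi(\beta,1,t),\phi(\beta,\eta,t)\}$. Moreover,

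$$\phi(\beta,1,t)=\frac{(\beta-1)^2t}{(\beta+t)(\beta t+1)}\le\frac{(\beta-1)^2}{(\beta+1)^2}=\phi(\beta,\eta,1). \tag{4.4}$$

Hence $Q(\beta,\hat\eta)\le Q(\beta,\eta)$. Next, the substitution $t=\beta r$ gives

$$\phi(\beta,\eta,\beta r)=\left(1-\frac1\beta\right)^2\frac{r(r+\eta)}{(1+r)^2(\eta r+\beta^{-2})}. \tag{4.5}$$

This increases with $\beta$ for each $r>0$, which proves (i). The last fraction in (4.5) is less than $(1+r/\eta)/(1+r)^2$, which is at most one if $\eta\ge1/2$. This proves (ii).

For (iii), we use the factorization

$$1-\phi(\kappa,\eta,t)=\frac{\kappa t(1+t)}{(\kappa+t)^2(\eta\kappa t+1)}\left[\eta t+\frac\kappa t+2\eta\kappa+2-\eta-\kappa\right]. \tag{4.6}$$

The minimum of the bracket over $t>0$ is $2(1+\sqrt{\eta\kappa})^2-(\sqrt\kappa+\sqrt\eta)^2$. □

We need two more relations, in which zero weights are allowed. Write

$$\|y\|_{\hat h}^2=\hat h_1\|y\|_{\hat H}^2+(\hat h_2-\hat h_1)\,y_2^2 , \tag{4.7}$$

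and let $\langle\cdot,\cdot\rangle_{\hat h}$ be the associated bilinear form. Since $y^+$ and $y-y^+$ are $\hat H$-orthogonal,

$$\langle y^+,\,y-y^+\rangle_{\hat h}=(\hat h_2-\hat h_1)\,\sigma(1-\sigma)\,y_2^2 . \tag{4.8}$$

Let $\rho=\|y^+\|_{\hat H}^2/\|y\|_{\hat H}^2$. By (4.3) and (4.4), $\rho=\sigma(\beta-1)t/(\beta t+1)<\sigma<1$. The step multiplies the two terms of (4.7) by $\rho$ and $\sigma^2$, and both factors exceed $\rho^2$. Consequently,

$$\|y^+\|_{\hat h}\ge\rho\,\|y\|_{\hat h}\qquad\text{if }0\le\hat h_1\le\hat h_2 . \tag{4.9}$$

After a scaling of $H$, these formulae also describe a steepest descent step in any plane $\mathrm{Span}\{q_i,q_j\}$ with $\lambda_i>\lambda_j$. In that case $\beta=\lambda_i/\lambda_j$ and $\hat h=(h_i,h_j)$.

## 5 Q-linear convergence of the conjugate gradient method

For sharpness, we need to know that a steepest descent step can be imitated at a later iteration.

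**Lemma 5.1.** *Let $1\le k\le d-1$. Let $y\in\mathrm{Span}\{q_1,q_n\}$ have both components nonzero, and let $y^+$ be the error after an exact steepest descent step from $x^*+y$. Then there is a sequence of starting points along which the CG errors satisfy $e_k\to y$ and $e_{k+1}\to y^+$.*

*Proof.* For $k=1$, take $e_1=y$. Otherwise choose distinct eigenvalues $\mu_1,\dots,\mu_{k-1}$ in $(\lambda_n,\lambda_1)$, with unit eigenvectors $z_1,\dots,z_{k-1}$. Put $\pi(\lambda)=\prod_m(1-\lambda/\mu_m)$, and let $\tilde y\in\mathrm{Span}\{q_1,q_n\}$ satisfy $\pi(H)\tilde y=y$. Take $e_1=\tilde y+N\sum_mz_m$. Then $e_{j+1}=P_j(H)e_1$, where $P_j$ minimizes

$$\|P(H)\tilde y\|_H^2+N^2\sum_{m=1}^{k-1}\mu_mP(\mu_m)^2 \tag{5.1}$$

over the polynomials of degree at most $j$ with $P(0)=1$.

Let $j\in\{k-1,k\}$. Among those polynomials that also vanish at every $\mu_m$, the first term of (5.1) has a unique minimizer $\bar P_j$. Indeed, $\bar P_{k-1}=\pi$ and $\bar P_k(\lambda)=(1-\alpha\lambda)\pi(\lambda)$, where $\alpha$ is the exact step-size at $x^*+y$.

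For every $N$, the minimum of (5.1) is at most $\|\bar P_j(H)\tilde y\|_H^2$. As $N\to\infty$, it follows that $P_j(\mu_m)\to0$, while $P_j(\lambda_1)$ and $P_j(\lambda_n)$ stay bounded. These are $k+1$ distinct nodes, so the coefficients of $P_j$ stay bounded. Every limit point $P$ vanishes at the $\mu_m$ and satisfies $\|P(H)\tilde y\|_H\le\|\bar P_j(H)\tilde y\|_H$. Hence $P_j\to\bar P_j$. The first term of (5.1) then tends to the upper bound for the whole sum, so the second term tends to zero. Therefore $e_{j+1}\to\bar P_j(H)\tilde y$. □

**Theorem 5.2.** *Let $\{x_k\}$ be generated by the CG method for (1.1), with $\kappa>1$, and let $h$ be positive and monotone. Then, for every starting point and every $k$,*

$$\|x_{k+1}-x^*\|_h\le Q(\kappa,h_n/h_1)\,\|x_k-x^*\|_h . \tag{5.2}$$

*For each such $H$ and $h$, and each $k$ with $1\le k\le d-1$, no smaller constant is valid for all starting points.*

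*Proof.* We may assume $e_{k+1}\ne0$. By Lemma 3.2 and (4.3), we have $\|e_{k+1}\|_h\le Q(\beta,\hat\eta)\|e_k\|_h$, where $1<\beta\le\kappa$ and $\hat\eta=\hat h_2/\hat h_1$ lies between $1$ and $h_n/h_1$. Lemma 4.1(i) gives (5.2).

By (4.3), some steepest descent step in $\mathrm{Span}\{q_1,q_n\}$ has ratio exactly $Q(\kappa,h_n/h_1)$. By Lemma 5.1, the ratio of the $k$-th CG step comes arbitrarily close to this value. □

**Corollary 5.3.** *For real $p$ and $1\le k\le d-1$, the worst-case factor of the $k$-th CG step in the $H^p$-norm is $Q(\kappa,\kappa^{1-p})$. It is less than one if and only if*

$$1+\kappa^{p/2}<\sqrt2\left(\kappa^{1/2}+\kappa^{(p-1)/2}\right). \tag{5.3}$$

*If $p\le1$, it is less than $1-1/\kappa$ for every $\kappa>1$. If $p>1$, it exceeds one for all sufficiently large $\kappa$.*

*Proof.* Take $h_i=\lambda_i^{p-1}$ in Theorem 5.2, so that $\eta=h_n/h_1=\kappa^{1-p}$. Multiplying the expression in Lemma 4.1(iii) by $\kappa^{(p-1)/2}$ gives (5.3). For $p\le1$, Lemma 4.1(ii) applies. For $p>1$, the left side of (5.3) grows faster in $\kappa$ than the right side. □

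For $p=1$ and $p=2$ we recover the familiar constants $(\kappa-1)/(\kappa+1)$ and $(\kappa-1)/(2\sqrt\kappa)$. For $p=0$, the number $Q(\kappa,\kappa)^2$ is the maximum in (1.3). Thus Yuan's bound holds at every CG step.

We now allow zero weights.

**Theorem 5.4.** *Let $h$ be low-pass. Every CG step with $x_k\ne x^*$ satisfies*

$$\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\,\|e_k\|_h\ \le\ \|e_{k+1}\|_h\ \le\ \left(1-\frac1\kappa\right)\|e_k\|_h . \tag{5.4}$$

*In particular, for every cutoff $\theta$,*

$$\sum_{\lambda_i\le\theta}\lambda_i(q_i^Te_{k+1})^2\le\left(1-\frac1\kappa\right)^2\sum_{\lambda_i\le\theta}\lambda_i(q_i^Te_k)^2 . \tag{5.5}$$

*If $\lambda_n\le\theta<\lambda_1$ and $1\le k\le d-1$, the constant in (5.5) is best possible.*

*Proof.* The case $e_{k+1}=0$ is trivial. Otherwise the left inequality in (5.4) follows from Lemma 3.2 and (4.9). For the right inequality, apply Theorem 5.2 and Lemma 4.1(ii) to the weights $h_i+\varepsilon$, and let $\varepsilon\downarrow0$.

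Inequality (5.5) is the case where $h_i=1$ for $\lambda_i\le\theta$ and $h_i=0$ otherwise. If $\lambda_n\le\theta<\lambda_1$, a steepest descent step in $\mathrm{Span}\{q_1,q_n\}$ multiplies this seminorm by $(\kappa-1)/(\kappa+t)$. This factor tends to $1-1/\kappa$ as $t\downarrow0$, and Lemma 5.1 transfers the example to step $k$. □

The left inequality in (5.4) telescopes. Hence, whatever the condition number, the relative error in a low-pass norm is never smaller than the relative error in the objective value.

The next theorem characterizes the low-pass weights. By the *CG path* we mean the polygon through $x_1,x_2,\dots,x^*$.

**Theorem 5.5.** *Let $M$ be symmetric positive semidefinite. The function $(x-x^*)^TM(x-x^*)$ is nonincreasing along the CG path from every starting point if and only if $e^TMe\equiv\|e\|_h^2$ for some low-pass $h$ and some choice of the orthonormal eigenvectors $q_1,\dots,q_n$.*

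*Proof.* The function is convex. It is therefore nonincreasing on the segment from $x_k$ to $x_{k+1}$ exactly when

$$e_{k+1}^TM(e_k-e_{k+1})\ge0 . \tag{5.6}$$

For low-pass $h$, this is trivial if $e_{k+1}=0$. Otherwise it follows from (4.8) and the polarized form of (3.4).

Conversely, suppose that (5.6) holds for $k=1$ and all $x_1$. Let $z,z'$ be unit eigenvectors of $H$ with different eigenvalues $\mu,\mu'$, and take $e_1=z+\varepsilon z'$. The exact step-size is $1/\mu+O(\varepsilon^2)$, so

$$e_2^TM(e_1-e_2)=\varepsilon\,(1-\mu'/\mu)\,z^TMz'+O(\varepsilon^2). \tag{5.7}$$

Since $\varepsilon$ can have either sign, $z^TMz'=0$. Hence $M$ leaves each eigenspace of $H$ invariant, and we can choose the $q_i$ to be eigenvectors of $M$ as well. Put $h_i=q_i^TMq_i/\lambda_i$, and order the basis within each eigenspace of $H$ so that $h_i$ is nondecreasing there. If $\lambda_i>\lambda_j$, then (5.6) and (4.8), applied in $\mathrm{Span}\{q_i,q_j\}$, give $h_i\le h_j$. Thus $h$ is low-pass. □

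Changes of variables give the exact factors of two related methods.

**Corollary 5.6.** *Let $1\le k\le d-1$.*

*(i) (MINRES.) Suppose that each $x_{j+1}$ minimizes $\|\nabla f\|_2$ on $x_1+\mathcal K_j$. Then the worst-case factor of step $k$ in the $H^p$-norm is $Q(\kappa,\kappa^{2-p})$. It is less than $1-1/\kappa$ for every $p\le2$.*

*(ii) (Rational Krylov spaces.) Fix numbers $\delta_j\ge0$, and put $r_0=1$ and $r_j(\lambda)=\prod_{m\le j}(1+\delta_m\lambda)$. Suppose that each $x_{j+1}$ minimizes $f$ on $x_1+r_j(H)^{-1}\mathcal K_j$. Then, for positive monotone $h$, the worst-case factor of step $k$ in the norm (1.5) is*

$$Q\left(\kappa\,\frac{1+\delta_k\lambda_n}{1+\delta_k\lambda_1},\ \frac{h_n}{h_1}\right). \tag{5.8}$$

*Proof.* In (i), the vectors $H^{1/2}e_j$ are the CG errors generated from $H^{1/2}e_1$, and $\|e_j\|_{H^p}=\|H^{1/2}e_j\|_{H^{p-1}}$. So Corollary 5.3 applies.

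In (ii), $e_{j+1}$ has least $H$-norm among the vectors $P(H)r_j(H)^{-1}e_1$ with $\deg P\le j$ and $P(0)=1$. Let $B=I+\delta_kH$ and $\tilde H=HB^{-1}$. As $P$ ranges over these polynomials, the matrices $P(\tilde H)$ and $P(H)B^{-j}$ range over the same set. Also $\|B^{1/2}e\|_{\tilde H}=\|e\|_H$. Taking $j=k-1$ and $j=k$, we see that $B^{1/2}e_k$ and $B^{1/2}e_{k+1}$ are the CG errors with indices $k$ and $k+1$ for the Hessian $\tilde H$ and the initial error $B^{k-1/2}r_{k-1}(H)^{-1}e_1$.

This initial error ranges over all of $\mathbb R^n$ as $e_1$ does. The eigenvalues $\lambda_i/(1+\delta_k\lambda_i)$ of $\tilde H$ have the same order and multiplicities as those of $H$. Finally, the norm (1.5) of $B^{1/2}e$ with respect to $\tilde H$ equals $\|e\|_h$. Theorem 5.2 now gives (5.8). □

## 6 Discussion

In every norm with positive monotone weights, each of the first $d-1$ CG steps has the same worst-case factor as a steepest descent step in two variables. Some condition on the weights is necessary for this. Take

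$$H=\mathrm{Diag}[5,4,3],\qquad g_1=(1,1,1)^T,\qquad h=(1,N,1). \tag{6.1}$$

Every exact steepest descent step-size lies in $[1/5,1/3]$. Hence every steepest descent step contracts $\|e\|_h$ by a factor of at most $2/3$, for any $N>0$. The CG gradients, however, are

$$g_2=\tfrac14(-1,0,1)^T,\qquad g_3=\tfrac1{46}(1,-2,1)^T, \tag{6.2}$$

so $\|e_3\|_h/\|e_2\|_h\to\infty$ as $N\to\infty$.

Inequalities (5.2), (5.4) and (5.5) concern single steps, so they remain valid when CG is restarted according to any schedule. The starting points in Lemma 5.1 depend on $k$, and thus sharpness at each step does not conflict with the faster cumulative rate of CG. We do not know whether, for all positive monotone weights, the worst case of several consecutive CG steps also occurs at the start of the iteration.
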